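# How Long Must Random Attention Think? Circuit Simulation and a Square-Root Memory Law for Frozen Gaussian Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers whose attention scores are random and independent of the input learn several algorithmic tasks, but fail at retrieval. We ask whether a chain of thought removes this limitation, and at what price. We study MixiT, the decoder with frozen Gaussian attention introduced by Dong, Noci, Khodak and Li. We first show that, with high probability, a MixiT with two layers, one head, width ten and logarithmic precision can evaluate any Boolean circuit of size $S$ in $O(S^2)$ generated tokens. Only its positional embeddings depend on the circuit and on the random matrices. We then prove a square-root law. On any task fixed independently of those matrices, a MixiT with $P$ trained parameters and polylogarithmic width, depth and fixed-point precision can use only $\tilde O(\sqrt P)$ bits of a prefix. This holds with high probability, for every training procedure and any length of chain of thought. For such models with a subquadratic vocabulary, retrieving one of $m$ values therefore takes $\tilde\Theta(m^2)$ generated tokens. A hand-designed static attention matrix needs only $O(m)$, so the quadratic cost comes from the randomness.

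## 1 Introduction

Self-attention lets a transformer [1] decide, for each input, which earlier tokens to read. Much of this freedom can be removed at little cost on some benchmarks. Attention has been replaced by fixed matrices [2, 3], and transformers with frozen random layers solve algorithmic tasks when only their embeddings and unembedding are trained [4].

Dong et al. [5] isolate the role of attention with MixiT, a decoder whose attention matrices are Gaussian perturbations of the identity, drawn once and never changed. In their experiments it matches a standard transformer on arithmetic and sentiment classification, and fails at retrieval. They attribute the failure to the input-independence of its attention, and leave more complex reasoning to future work.

A decoder can also generate intermediate tokens before it answers. With such a chain of thought, standard transformers simulate general computation [6, 7]. Those constructions use attention to fetch one chosen token at a time, whereas a position in MixiT receives a fresh random mixture of the whole past. This raises two questions: *can random attention support general computation, and how much of its context can a model recover from such mixtures?*

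Our main contributions are as follows. Each holds with high probability over the Gaussian attention matrices.

- **Random attention is sufficient, given time.** A MixiT of constant width and depth and logarithmic precision evaluates any threshold circuit with $m$ inputs, $s$ gates and polynomially bounded weights in $O(ms+s^2)$ steps. Its positional embeddings are fitted to the circuit and the matrices (Theorem 4.1).
- **Memory grows at most as the square root of the number of trained parameters.** We bound what a finite-precision MixiT can extract from a prefix on any fixed task. The bound covers every depth and every way of choosing the parameters. The length of the chain of thought enters only through the parameter count (Theorem 4.2).
- **Retrieval takes quadratic time.** For polylogarithmic width, depth and precision and a vocabulary of size at most $m^{2-\varepsilon}$, retrieval from $m$ pairs takes $\tilde\Theta(m^2)$ steps. Without trained positional embeddings, no number of steps suffices (Corollary 4.4).
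- **Width trades against time quadratically.** For lookup by position, at constant depth and head dimension and logarithmic precision, width $n\le m^{1/2-\varepsilon}$ requires $\tilde\Omega(m^2/n^2)$ steps. Four layers attain this rate (Theorem 4.5).

## 2 Model Specification

We use the causal, pre-normalized architecture of [5]. It has vocabulary size $V$, context window $N$, width $n$, and $L$ layers, each with $H$ heads of dimension $d=n/H$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors.

**Random static attention.** Each head of each layer has its own independent standard Gaussians $G_{tj}$, $1\le j\le t\le N$. Its attention matrix is

$$
A_{tj}=\mathbf 1[t=j]+\sigma\Big(G_{tj}-\frac1t\sum_{i\le t}G_{ti}\Big)\quad(j\le t),\qquad \sigma=(nN)^{-1/2}, \tag{2.1}
$$

with $A_{tj}=0$ for $j>t$. This is the MixiT matrix, with each row centered over the positions it can see.

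**Layers.** The state $h_t\in\mathbb R^n$ starts as a token embedding plus a positional embedding. Each layer computes

$$
\begin{aligned}
v_t&=\mathrm{rd}\big(W^v\,\mathrm{Norm}(h_t)\big),\\
h_t&\leftarrow h_t+\Big(\textstyle\sum_{j\le t}A^{(a)}_{tj}v^{(a)}_j\Big)_{a=1}^H,\\
h_t&\leftarrow h_t+W^D\big(\phi(W^G\,\mathrm{Norm}(h_t))\odot W^U\,\mathrm{Norm}(h_t)\big).
\end{aligned}\tag{2.2}
$$

Here $v^{(a)}_j\in\mathbb R^d$ is the part of the value vector $v_j$ belonging to head $a$, and $\mathrm{Norm}(h)=h/\|h\|_2$, with $\mathrm{Norm}(0)=0$. The MLP has $4n$ hidden units, and $\phi$ is ReLU, GELU or SiLU. The logits are a linear function of the normalized final state. There are $n(N+2V)+13Ln^2$ parameters in all.

**Precision.** Let $F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$. The parameters lie in $F_p$, and $\mathrm{rd}$ rounds each coordinate to a nearest element of $F_p$. All other arithmetic is exact. The finite numbers of any fixed binary floating-point format lie in $F_p$ for a constant $p$.

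**Training.** A set $\Theta$ of at most $2^B$ parameter settings is fixed before the attention matrices are drawn. Training may pick any $\theta\in\Theta$, with full knowledge of the matrices and unlimited computation. If $P$ parameters are trained and the rest are fixed in advance, we can take $B=(2p+2)P$.

**Chain of thought.** After the prompt, the model generates one token per *step*, greedily or by sampling. The answer is read from the generated tokens by a rule fixed in advance.

## 3 Tasks

**Circuit evaluation.** A threshold circuit of magnitude $U$ has inputs $x_1,\dots,x_m\in\{0,\dots,U\}$ and gates

$$
g_i=\mathbf 1\Big[\sum_{j\le m}w_{ij}x_j+\sum_{k<i}w'_{ik}g_k+b_i\ge1\Big],\qquad i=1,\dots,s.
$$

The weights and biases are integers of absolute value at most $U$. Boolean circuits are a special case.

**Needle in a haystack (retrieval).** The prompt lists $m$ key–value pairs and then a query. The keys are distinct tokens from an alphabet of size $O(m)$, with any distribution. The values are uniform bits, independent of each other and of the keys. The query is a uniformly chosen key from the list, and the answer is its value.

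**Lookup.** This is retrieval with positions as keys. The prompt consists of $m$ uniform bits and a token naming one of their positions.

**Decimal addition.** The prompt contains two independent uniform strings of $m$ digits. The answer is their sum.

**Language modeling.** A prefix $x$ and a continuation $z_0z_1\cdots z_u$ have an arbitrary joint distribution. We measure the total log-loss, in bits, on $z_1,\dots,z_u$.

## 4 Results

**Random attention can evaluate any circuit.** We write $g^k$ for $k$ copies of the token $g$.

**Theorem 4.1 (Circuit simulation).** *Let $m,s,U\ge1$ and $\delta\in(0,1/2)$, and put $N=m+ms+s(s+1)/2+1$. Consider a MixiT with $L=2$, $H=1$, $n=10$, vocabulary $\{0,\dots,U\}$ and a suitable precision $p=O(\log(NU/\delta))$. With probability at least $1-\delta$ over the attention matrices, the following holds.*

*For every threshold circuit with $m$ inputs, $s$ gates and magnitude $U$, there are positional embeddings such that, on every prompt $x_1\cdots x_m$, greedy decoding generates*

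$$
0^{\,ms+1}\;g_1^{\,s}\;g_2^{\,s-1}\cdots g_{s-1}^{\,2}\;g_s. \tag{4.1}
$$

*The other parameters depend neither on the circuit nor on the attention matrices.*

The proof is in Appendix A. Each gate is evaluated at one designated position. While the model repeats a gate's value, it multiplies that value by coefficients stored in the positional embeddings. We choose them so that the random attention weights add up to the required circuit weight at every later designated position. The inputs appear only once, so the initial run of zeros relays them.

A multitape Turing machine running in time $t(m)\ge m$ has Boolean circuits of size $O(t\log t)$ [8]. MixiT therefore simulates it in $O(t^2\log^2t)$ steps, with parameters chosen for each input length.

**Trained parameters buy only their square root in memory.** Fix a prefix length $M$. The *response* $\rho_\theta(x)$ to a prefix $x$ is the table listing the model's next-token distribution after $xz$, for every nonempty continuation $z$ that fits in the window. It determines the outcome of every query and chain of thought that can follow $x$. Let $\mathcal R$ be the set of all such tables, whether or not a model realizes them.

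**Theorem 4.2 (Square-root law).** *Fix a distribution of prefixes $x$ of length $M$ and a measurable payoff $\Phi(x,\rho)\ge0$, neither depending on the attention matrices. For $\delta\in(0,1)$, put*

$$
\gamma=LH(d+1)^2(4p+2+\log_2M),\qquad C=\gamma+2\sqrt{\gamma\,\big(B+\log_2(1/\delta)\big)}.
$$

*With probability at least $1-\delta$ over the attention matrices, every $\theta\in\Theta$ satisfies*

$$
\mathbb E_x\,\Phi\big(x,\rho_\theta(x)\big)\le 2^{C}\sup_{\rho\in\mathcal R}\mathbb E_x\,\Phi(x,\rho). \tag{4.2}
$$

The supremum is the best payoff available without seeing the prefix. A machine that keeps $C$ bits of the prefix chooses among $2^C$ responses, and so obeys the same inequality. In this sense MixiT remembers at most $C$ bits. When $L,n,p$ and $\log(1/\delta)$ are polylogarithmic, $C=\tilde O(\sqrt P)$.

The square root is tight up to logarithms. With $g_i=x_i$, Theorem 4.1 reproduces $m$ bits using $O(m^2)$ parameters.

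The proof, in Appendix B, runs the model on $k$ independent prefixes with the same attention matrices. The joint law of the $k$ responses depends on the prefixes only through Gram matrices that take $\gamma k^2$ bits to describe. Hence a fixed $\theta$ gains a factor $2^C$ with probability at most $2^{\gamma k^2-Ck}$. For the best $k$ this is about $2^{-C^2/4\gamma}$, which is small enough for a union bound over $\Theta$.

**Corollary 4.3.** *Let $C$ be as in Theorem 4.2, with $M$ the length of the prompt, or of the prefix in (iii). Each of the following holds for all $\theta\in\Theta$ with probability at least $1-\delta$.*

*(i) The accuracy on retrieval, or on lookup, is at most $\frac12+\sqrt{C/(2m)}$.*

*(ii) The accuracy on decimal addition is at most $2^C10^{-m}$.*

*(iii) The expected log-loss is at least the conditional entropy of $(z_1,\dots,z_u)$ given $z_0$, minus $C$.*

**Retrieval takes quadratically many steps.** Each extra step brings only $n$ new parameters, so the two theorems meet.

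**Corollary 4.4 (Cost of retrieval).** *Fix $\varepsilon\in(0,1)$ and let $m$ be large.*

*(a) With probability at least $1-1/m$, a MixiT with $L=2$, $n=10$, $p=O(\log m)$ and $V=O(m)$ can solve every retrieval instance in $O(m^2)$ steps.*

*(b) Suppose $L,n,p\le\operatorname{polylog}m$ and $V\le m^{2-\varepsilon}$. There is $T_0=m^2/\operatorname{polylog}m$ such that, with probability at least $1-2^{-m}$, no parameter setting reaches accuracy $2/3$ within $T_0$ steps. If $L,n=O(1)$ and $p=O(\log m)$, one can take $T_0=\Omega(m^2/\log^2m)$.*

*(c) Suppose, in addition to the assumptions of (b), that the positional embeddings are fixed before the attention matrices are drawn. For any prescribed number of steps, with probability at least $1-2^{-m}$, every parameter setting has accuracy at most $\frac12+o(1)$.*

Parts (b) and (c) also hold for lookup, with any encoding of the query. Lookup with a binary address has Boolean circuits of size $O(m)$. The quadratic overhead of Theorem 4.1 is therefore optimal in the worst case for these models, up to logarithms, even for circuits of fan-in two.

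**Width trades against time quadratically.** The square-root law also gives the right dependence on the width.

**Theorem 4.5 (Width–time trade-off).** *Fix $\varepsilon>0$, let $m$ be large, and let $18\le n\le m^{1/2-\varepsilon}$ and $V=m+2$.*

*(a) With probability at least $1-1/m$, a MixiT of width $n$ with $L=4$, $d=1$, $\phi=\mathrm{ReLU}$ and $p=O(\log m)$ can solve every lookup instance in $O(m^2/n^2)$ steps.*

*(b) If $L,d=O(1)$ and $p=O(\log m)$, then with probability at least $1-2^{-m}$, accuracy $2/3$ on lookup requires $\Omega\big(m^2/(n^2\log^2m)\big)$ steps.*

The corollaries are proved in Appendix C, and Theorem 4.5 in Appendix D.

## 5 Discussion

**Randomness and input-independence are separate costs.** If we could design the static matrix, we would write the weights of gate $i$ into the row that generates it, and evaluate one gate per step, as in [9]. This gives the following comparison.

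| Attention | Steps for retrieval from $m$ pairs |
|---|---|
| Input-dependent (induction heads [10, 11]) | $1$ |
| Static and hand-designed | $O(m)$ |
| Static and Gaussian (Corollary 4.4) | $\tilde\Theta(m^2)$ |

Dong et al. propose MixiT's performance as a test of whether a task needs in-context reasoning. The last two rows show that, at long contexts, MixiT can fail under a step budget at which other static models succeed.

**Role of the positional embeddings.** In [5], learned positional embeddings replace rotary embeddings, which need queries and keys. Our results give them a larger role. They supply the parameters that record how to undo the mixing. They are the only parameters that must adapt in Theorem 4.1, and Corollary 4.4(c) shows that thinking longer cannot replace them.

**Implications for language modeling.** A MixiT with polylogarithmic width, depth and precision and $V=O(N)$ has $\tilde O(N)$ parameters. By Corollary 4.3(iii), it can exploit at most $\tilde O(\sqrt N)$ bits of the mutual information between the two halves of its window. This information is reported to grow as a power $N^\beta$ in natural text [12]. For any source with $\beta>1/2$, the fraction exploited tends to zero.

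**Other frozen layers.** The core of the lower bound, Lemma B.1, applies to any network that must send its input through a frozen Gaussian matrix. It constrains even the identity function, for which counting target functions gives no bound.

## 6 Related work

**Static and random attention.** Synthesizer [2] and FNet [3] study fixed mixing empirically. Dong et al. [5] prove a signal-propagation theorem for MixiT at initialization, and argue from the linearity of its attention features that it cannot approximate an induction head. Following [4], Liu, Andoni and Hsu [13] show that sufficiently wide random transformers can simulate a class of target transformers through their input embeddings. Lewandowski, Machado and Schuurmans [14] train codebooks with which random language models run a universal rewriting system. The transformers in [4, 13, 14] keep input-dependent attention.

**Chain of thought.** Merrill and Sabharwal [6] simulate Turing machines with standard transformers. Li et al. [7] simulate circuits gate by gate, and we follow them in storing the circuit in the positional embeddings. Malach [9] simulates threshold circuits with linear next-token predictors. In each case the designer controls which tokens are read.

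**Lower bounds for recall.** Arora et al. [15] show that recurrent models need a state of linear size for recall. Kozachinskiy, Opazo and Urrutia [16] prove lookup lower bounds for several causal architectures at infinite precision. These arguments limit what crosses from the prefix to later positions. Applied to static attention, where each step receives $nL$ new numbers, they cannot give more than a linear bound on the number of steps. To our knowledge, neither circuit simulation nor a superlinear lower bound on the chain of thought was known for random static attention.

**Sources of the techniques.** The relay block in Theorem 4.1 adapts zero-forcing relaying from wireless communication, where quadratically many relays separate a set of users [17]. Marzetta and Hochwald [18] use the fact that the output law of an unknown Gaussian channel depends only on the Gram matrix of its input. Handling advice about a random object through many independent instances and a union bound is a standard method [19, 20]. Our lower bound combines these last two ideas. The form of (4.2) follows maximal leakage [21], and Lemma A.1 uses the column-distance argument of smoothed analysis [22].

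## 7 Conclusion

With fitted positional embeddings and a chain of thought, frozen Gaussian attention can evaluate any circuit at quadratic overhead. For models of polylogarithmic width, depth and precision and subquadratic vocabulary, that overhead is unavoidable even for a single retrieval. To recover $m$ bits from random mixtures, such a model needs about $m^2$ trained parameters.

**Limitations and future work.** The simulation is non-uniform. Its positional embeddings solve explicit linear systems, but we do not show that gradient descent finds them. The lower bound uses exactly Gaussian entries and a bounded dynamic range, and extending it to other dense distributions is open. We do not know whether its dependence on depth and head dimension is tight. Finally, it concerns contexts that are long relative to the width, and gives no constraint at the sizes of the retrieval experiments in [5].

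# Appendix

## A Proof of Theorem 4.1

We need two lemmas. The first bounds the solutions of the linear systems in the construction. By a *lower entry* we mean an entry $A_{tj}$ of an attention matrix with $j<t$.

**Lemma A.1.** *Let $K$ be a $D\times D$ matrix of one of the following two kinds.*

1. *Its entries are distinct lower entries.*
2. *Its columns are tensor products $\alpha_t\otimes\beta_t$, where the coordinates of all the vectors $\alpha_t,\beta_t$ are distinct lower entries.*

*For $\eta\in(0,1)$, with probability at least $1-3\eta D$, the matrix $K$ is invertible and every row of $K^{-1}$ has Euclidean norm at most $\sqrt D/(\eta\sigma)^2$.*

*Proof.* Fix a lower entry $A_{tj}$. The difference $\xi=G_{tj}-G_{tt}$ is independent of the collection consisting of $G_{tj}+G_{tt}$ and all the remaining Gaussians. Every other lower entry is a function of this collection, and $A_{tj}$ equals $\sigma\xi/2$ plus such a function. The variable $\sigma\xi/2$ has density at most $1/(\sigma\sqrt\pi)$. Hence, conditionally on all other lower entries,

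$$
\Pr[A_{tj}\in J]\le\tfrac32\eta\quad\text{for every interval $J$ of length }2\eta\sigma. \tag{A.1}
$$

Fix a column $K_t$. As a function of the other columns, choose a unit vector $\nu$ orthogonal to them, and a coordinate of $\nu$ of absolute value at least $D^{-1/2}$.

In case 1, apply (A.1) to that coordinate of $K_t$. This gives $|\langle\nu,K_t\rangle|\ge\eta\sigma D^{-1/2}$, except with probability $\frac32\eta$.

In case 2, let the chosen coordinate be $(i,j)$. Write $\langle\nu,K_t\rangle=\lambda\beta_{t,j}+\mu$, where $\lambda=\sum_{i'}\nu_{i'j}\alpha_{t,i'}$ and neither $\lambda$ nor $\mu$ involves $\beta_{t,j}$. Applying (A.1) to $\alpha_{t,i}$ gives $|\lambda|\ge\eta\sigma D^{-1/2}$. Applying it next to $\beta_{t,j}$ gives $|\langle\nu,K_t\rangle|\ge(\eta\sigma)^2D^{-1/2}$. The total failure probability is at most $3\eta$.

Since $\eta\sigma\le1$, a union bound shows that in both cases every column is at distance at least $(\eta\sigma)^2D^{-1/2}$ from the span of the others. The norm of row $t$ of $K^{-1}$ is the reciprocal of this distance for column $t$. ∎

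The second lemma lets us ignore normalization and rounding. A *plain network* is (2.2) with real parameters and with every $\mathrm{Norm}$ and $\mathrm{rd}$ omitted, including the final normalization.

**Lemma A.2.** *Fix $L$. Suppose a plain network of depth $L$ leaves one coordinate unused. Let $\Lambda\ge2$ bound $n$, the absolute values of its parameters, and the $\ell_1$ norms of the rows of its attention matrices.*

*Then there is a MixiT with the same attention matrices and $p=O(\log\Lambda)$ whose logits, up to a positive factor at each position, are within $1/8$ of the plain logits on every sequence. Each of its parameters depends only on $\Lambda$ and the corresponding plain parameter.*

*Proof.* The function $\phi$ is 2-Lipschitz and vanishes at zero. So, on states with entries at most $X\ge1$, each plain sublayer has outputs at most $(\Lambda X)^{O(1)}$. It is also $(\Lambda X)^{O(1)}$-Lipschitz there in the maximum norm, both in the states and in the parameters. As $L$ is fixed, all plain states have norm $\Lambda^{O(1)}$.

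Let $\Omega\ge2\Lambda$ be a power of two, and set $p=2\log_2\Omega$. Round all parameters to $F_p$. Put $\Omega$ in the unused coordinate of every token embedding, and multiply $W^v,W^G,W^U$ by $\Omega$. All parameters remain in $F_p$.

A state now has the form $(\Omega,h)$. Where a plain sublayer reads $h$, the new sublayer in effect reads $h(1+\|h\|^2/\Omega^2)^{-1/2}$, which is within $\|h\|^3/\Omega^2$ of $h$. Rounding a number of absolute value at most $\Omega^2$ changes it by at most $\Omega^{-2}$.

The initial error is at most $2\Omega^{-2}$. Once $\Omega$ exceeds a fixed power of $\Lambda$, each sublayer turns an error $e\le1$ into an error at most $\Lambda^{O(1)}(e+\Omega^{-2})$. After $2L$ sublayers and the unembedding, the error is $\Lambda^{O(1)}\Omega^{-2}$. This is below $1/8$ for some $\Omega=\Lambda^{O(1)}$. The final normalization only multiplies the logits by a positive factor. ∎

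*Proof of Theorem 4.1.* Write $A^1,A^2$ for the attention matrices of the two layers.

**Schedule.** Let $I_0=\{m+1,\dots,m+ms\}$ and $\tau_1=m+ms+1$. For $1\le k<s$, let

$$
I_k=\{\tau_k+1,\dots,\tau_k+s-k\},\qquad \tau_{k+1}=\tau_k+s-k+1 .
$$

When (4.1) follows the prompt, the positions in $I_0\cup\{\tau_1\}$ hold $0$, and those in $I_k\cup\{\tau_{k+1}\}$ hold $g_k$. Position $\tau_i$ must predict $g_i$.

**Coefficients.** Define $(c_t)_{t\in I_0}$ and, for each $1\le k<s$, $(c'_t)_{t\in I_k}$ by the square systems

$$
\sum_{t\in I_0}A^2_{\tau_it}A^1_{tj}\,c_t=w_{ij}\quad(i\le s,\ j\le m),\qquad
\sum_{t\in I_k}A^2_{\tau_it}\,c'_t=w'_{ik}\quad(k<i\le s). \tag{A.2}
$$

Set all other $c_t,c'_t$ to zero. The first system is of kind 2 in Lemma A.1, and the others are of kind 1. Together they have at most $N$ columns. Taking $\eta=\delta/(6N)$, the conclusion of the lemma holds for all of them with probability at least $1-\delta/2$.

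There are at most $2N^2$ Gaussians $G_{tj}$. By Chebyshev's inequality, all have absolute value at most $2N/\sqrt\delta$ with probability at least $1-\delta/2$.

Neither event depends on the circuit. On their intersection, all coefficients and all row norms of $A^1,A^2$ are at most $(NU/\delta)^{O(1)}$.

**The plain network.** We use nine coordinates, named $x,c,c',f,f',y,u,z,r$, and leave the tenth unused. The token embedding writes the token's integer value $x_t$ into $x$. The positional embedding writes $c_t,c'_t$ into $c,c'$, and writes the following into $f,f',r$:

| Position $t$ | $f_t$ | $f'_t$ | initial $r_t$ |
|---|---|---|---|
| $t<\tau_1$ | $0$ | $0$ | $-1/2$ |
| $t=\tau_i$ | $1$ | $0$ | $b_i-1/2$ |
| $t\in I_k$, $k\ge1$ | $0$ | $1$ | $-1/2$ |

Each allowed activation satisfies $\phi(\alpha)-\phi(-\alpha)=\alpha$. Two gated units therefore compute a product exactly, as $\phi(\alpha)\beta-\phi(-\alpha)\beta=\alpha\beta$. We let the four sublayers compute, in order,

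$$
y_t=\sum_{j\le t}A^1_{tj}x_j,\qquad
u_t=c_ty_t+c'_tx_t,\qquad
z_t=\sum_{j\le t}A^2_{tj}u_j,\qquad
r_t\leftarrow r_t+f_tz_t+f'_tx_t .
$$

The logit of token $1$ is $r_t$, that of token $0$ is $-r_t$, and all others are zero.

**Correctness.** Suppose the tokens generated up to position $t\ge m$ agree with (4.1).

If $t<\tau_1$, then $r_t=-1/2$ and the next token is $0$. If $t\in I_k$ with $k\ge1$, then $r_t=x_t-1/2$ and the current token is repeated.

It remains to treat position $\tau_i$. For $t\in I_0$, all generated tokens up to $t$ are zero, so $y_t=\sum_{j\le m}A^1_{tj}x_j$. By (A.2),

$$
z_{\tau_i}=\sum_{j\le m}\Big(\sum_{t\in I_0}A^2_{\tau_it}A^1_{tj}c_t\Big)x_j+\sum_{k<i}\Big(\sum_{t\in I_k}A^2_{\tau_it}c'_t\Big)g_k
=\sum_{j\le m}w_{ij}x_j+\sum_{k<i}w'_{ik}g_k .
$$

Thus $r_{\tau_i}\in\mathbb Z+\frac12$, and it is positive exactly when $g_i=1$.

In every case the correct logit exceeds all others by at least $1/2$. Lemma A.2, with $\Lambda=(NU/\delta)^{O(1)}$, gives a MixiT with the same greedy predictions. Only its positional embeddings depend on the circuit or the matrices. ∎

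## B Proof of Theorem 4.2

We first prove a statement about arbitrary encoders and decoders placed on the two sides of frozen Gaussian matrices.

**Lemma B.1 (Gaussian bottleneck).** *Let $G^1,\dots,G^J$ be independent matrices with independent standard Gaussian entries, each with $M$ columns and any number of rows. Fix the following independently of these matrices:*

- *a distribution of $x$ on a finite set, and a measurable payoff $\Phi(x,\rho)\ge0$;*
- *a set $\Theta$ with $|\Theta|\le2^B$;*
- *for each $\theta\in\Theta$, encoders $Y^e_\theta(x)\in F_p^{M\times D}$ for $e\le J$, and a measurable decoder $\mathrm{Dec}_\theta$ with values in $\mathcal R$.*

*The decoder observes*

$$
O_\theta(x)=\big(G^eY^e_\theta(x),\ Y^e_\theta(x)^\top Y^e_\theta(x)\big)_{e\le J}.
$$

*Put $\gamma=JD^2(4p+2+\log_2M)$, and define $C$ from $\gamma,B,\delta$ as in Theorem 4.2. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

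$$
\mathbb E_x\,\Phi\big(x,\mathrm{Dec}_\theta(O_\theta(x))\big)\le2^C\,\Phi^*,\qquad\text{where }\ \Phi^*=\sup_{\rho\in\mathcal R}\mathbb E_x\,\Phi(x,\rho).
$$

*Proof.* We may assume $\Phi^*<\infty$. Fix $\theta$ and drop it from the notation. Let $S=\mathbb E_x\Phi(x,\mathrm{Dec}(O(x)))$, which is a function of the Gaussian matrices. For independent copies $\mathbf x=(x^1,\dots,x^k)$ of $x$,

$$
\mathbb E_G\,S^k=\mathbb E_{\mathbf x}\,\mathbb E_G\prod_{i\le k}\Phi\big(x^i,\mathrm{Dec}(O(x^i))\big).
$$

Fix $\mathbf x$. Let $\mathbf Y^e=[Y^e(x^1)\ \cdots\ Y^e(x^k)]$ and $\Gamma^e=(\mathbf Y^e)^\top\mathbf Y^e$. The rows of $G^e\mathbf Y^e$ are independent centered Gaussian vectors with covariance $\Gamma^e$, and different $e$ are independent. The matrices $Y^e(x^i)^\top Y^e(x^i)$ are the diagonal blocks of $\Gamma^e$. Hence the joint law of $(O(x^1),\dots,O(x^k))$ depends on $\mathbf x$ only through $\Gamma(\mathbf x)=(\Gamma^1,\dots,\Gamma^J)$. Call this law $\mu_{\Gamma(\mathbf x)}$.

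Each entry of $\Gamma^e$ is a multiple of $2^{-2p}$ of absolute value at most $M2^{2p}$, so it has at most $2^{4p+2}M$ possible values. There are $Jk^2D^2$ entries in all. Therefore $\Gamma(\mathbf x)$ ranges over a set $\mathcal G$ of size at most $2^{\gamma k^2}$.

Since $\Phi\ge0$, we may bound the measure $\mu_{\Gamma(\mathbf x)}$ by $\sum_{\Gamma\in\mathcal G}\mu_\Gamma$. This sum does not depend on $\mathbf x$, so the expectation over the copies factorizes:

$$
\mathbb E_G\,S^k\le\sum_{\Gamma\in\mathcal G}\int\prod_{i\le k}\mathbb E_{x^i}\Phi\big(x^i,\mathrm{Dec}(o_i)\big)\,d\mu_\Gamma(o_1,\dots,o_k)\le2^{\gamma k^2}(\Phi^*)^k .
$$

If $\Phi^*=0$, then $S=0$ almost surely. Otherwise, Markov's inequality gives

$$
\Pr[S>2^C\Phi^*]\le2^{\gamma k^2-Ck}.
$$

Let $B'=B+\log_2(1/\delta)$ and $k=\lceil\sqrt{B'/\gamma}\,\rceil$. Then $\gamma k+B'/k\le\gamma+2\sqrt{\gamma B'}=C$, so this probability is at most $2^{-B'}=\delta2^{-B}$. A union bound over $\Theta$ completes the proof. ∎

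*Proof of Theorem 4.2.* Index the $J=LH$ heads by $e$. Let $G^e=(G_{tj})_{t>M,\ j\le M}$ be the block of head $e$ that connects the prefix to later positions. Condition on all Gaussians outside these blocks. The blocks remain independent and standard Gaussian.

By causality, the value vectors $v_1,\dots,v_M$ of each head are now functions of $x$ and $\theta$ alone. Let $Y^e_\theta(x)\in F_p^{M\times(d+1)}$ have rows $(v_j,1)$, using the values of head $e$. By (2.1), the output of this head at a position $t>M$ is

$$
v_t+\sigma\sum_{j\le t}G_{tj}v_j-\frac\sigma t\Big(\sum_{j\le t}G_{tj}\Big)\Big(\sum_{j\le t}v_j\Big).
$$

The terms with $j\le M$ enter only through the three sums

$$
\sum_{j\le M}G_{tj}v_j,\qquad\sum_{j\le M}G_{tj},\qquad\sum_{j\le M}v_j .
$$

The first two form a row of $G^eY^e_\theta(x)$. The third is part of the last column of $Y^e_\theta(x)^\top Y^e_\theta(x)$.

All other operations act on one position at a time. By induction over the layers, every state at a position after $M$ is therefore a function of $\theta$, the continuation and $O_\theta(x)$. Thus $\rho_\theta(x)=\mathrm{Dec}_\theta(O_\theta(x))$ for a decoder that does not depend on the blocks $G^e$. Apply Lemma B.1 with $D=d+1$, and average over the conditioning. ∎

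The proof uses neither the value of $\sigma$ nor the form of the position-wise maps. It applies equally with output projections, deeper MLPs or further rounding, provided that the value vectors lie in $F_p^d$.

## C Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* The quantity $C$ increases with $M$, so we may apply Theorem 4.2 to any prefix of the prompt.

(i) Let the prefix be everything before the query. Write $k_j$ for the keys, and $\epsilon_j\in\{\pm1\}$ for the values, with $+1$ standing for the bit $1$. For a response $\rho$ and a possible key $k$, let $\bar\rho(k)\in[-1,1]$ be the probability of answering $1$ minus that of answering $0$, when $k$ is queried. Put

$$
Z(x,\rho)=\sum_{j\le m}\epsilon_j\,\bar\rho(k_j),\qquad\Phi=e^{\lambda Z},\qquad\lambda=\sqrt{2C\ln2/m}.
$$

For fixed $\rho$, conditioning on the keys gives $\mathbb E_x\Phi\le e^{\lambda^2m/2}$. By (4.2) and Jensen's inequality,

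$$
\mathbb E_xZ(x,\rho_\theta(x))\le\frac{C\ln2}{\lambda}+\frac{\lambda m}{2}=\sqrt{2Cm\ln2}.
$$

The accuracy is at most $\frac12+\frac1{2m}\mathbb E_xZ(x,\rho_\theta(x))$, which proves the claim. The argument does not depend on how the query is encoded.

(ii) Let $x$ be the first summand. Let $\Phi(x,\rho)$ be the probability that $\rho$ yields the correct sum, over the second summand and the decoding. Given the second summand, any answer is correct for at most one $x$. Hence $\mathbb E_x\Phi(x,\rho)\le10^{-m}$ for fixed $\rho$, and (4.2) gives the bound.

(iii) Let $\pi(z)$ be the true probability of $z_1,\dots,z_u$ given $z_0$ alone. Let $\rho(z)$ be the probability that the response assigns to these tokens after $z_0$. Put $\Phi(x,\rho)=\mathbb E[\rho(z)/\pi(z)\mid x]$. For fixed $\rho$ we have $\mathbb E_x\Phi\le1$. By (4.2) and Jensen's inequality,

$$
\mathbb E\log_2\frac{\rho_\theta(x)(z)}{\pi(z)}\le C,
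$$

which is the claim. ∎

*Proof of Corollary 4.4.* (a) Let $q$ be the query. For each pair, use the two gates $\mathbf 1[k_j\ge q]$ and $\mathbf 1[k_j\le q]$, and a third gate for their conjunction with the $j$th value. A final gate takes the disjunction of these $m$ results. The circuit has $2m+1$ inputs, $3m+1$ gates and magnitude $O(m)$. Apply Theorem 4.1 with $\delta=1/m$.

(b) Only the first $2m+1+T_0$ positional embeddings affect the answer, so we may take

$$
B=(2p+2)\big(n(2m+1+T_0+2V)+13Ln^2\big),\qquad\delta=2^{-m}.
$$

Then $C\le\sqrt{T_0+m+V}\cdot\operatorname{polylog}m$. If $L,n=O(1)$ and $p=O(\log m)$, the last factor is $O(\log m)$. By Corollary 4.3(i), accuracy $2/3$ requires $C\ge m/18$. This fails for a suitable $T_0$ of the stated order.

(c) Now $B=\tilde O(V)$, whatever the number of steps. With $\delta=2^{-m}$ we get $C=\tilde O(\sqrt{V+m})=o(m)$, and Corollary 4.3(i) applies. ∎

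## D Proof of Theorem 4.5

*Proof of (a).* Let $\kappa=\lfloor(n-13)/5\rfloor$ and $R=\lceil m/\kappa\rceil$. Split the input positions into $\kappa$ nonempty groups of size at most $R$. Let $j(k,a)$ be the $k$th position of group $a$, or $0$ if there is none.

The query $q\in\{1,\dots,m\}$ is at position $m+1$. The model generates $R^2+1$ zeros and then the answer. Split the positions of the first $R^2$ zeros into blocks $J_1,\dots,J_R$ of length $R$, and let $\tau$ be the position of the last zero.

Since $d=1$, each coordinate has its own attention matrix in each layer. We use one matrix $A^1$ of layer 1, matrices $A^{2,a}$ of layer 2 for $a\le\kappa$, and one matrix $A^4$ of layer 4. All other heads have zero values.

For each $(k,a)$ with $j(k,a)\ne0$, choose $(c_{t,a})_{t\in J_k}$ so that

$$
\sum_{t\in J_k}c_{t,a}A^{2,a}_{tj}=\mathbf 1[j=j(k,a)]\qquad\text{for every $j$ in group }a. \tag{D.1}
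$$

We use only as many positions of $J_k$ as the group has members, which makes the system square. All remaining $c_{t,a}$ are zero.

Each token embedding holds a constant $1$, the token's bit value (zero for a query) and its query index (zero for a bit). The positional embeddings hold the following numbers, with zeros in the corresponding coordinates at other positions:

- at an input position, the indicator vector of its group;
- at $t\in J_k$, the number $1/A^1_{t,m+1}$ and, for each $a$, the numbers $j(k,a)$ and $c_{t,a}/A^4_{\tau t}$;
- at $\tau$, a flag $f_\tau=1$.

The plain network works as follows.

1. The first attention sublayer delivers $A^1_{t,m+1}\,q$ to each $t\in J_k$, and the MLP multiplies by the stored reciprocal to recover $q$. The same MLP multiplies each input bit $x_j$ by its group indicator.
2. The second attention sublayer delivers $y_{t,a}=\sum_{j\in\text{group }a}A^{2,a}_{tj}x_j$. The function $\chi(u)=\phi(u+1)-2\phi(u)+\phi(u-1)$ equals $\mathbf 1[u=0]$ on integers. With $6\kappa$ gated units, the MLP computes
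$$
u_t=\sum_a\chi\big(q-j(k,a)\big)\,y_{t,a},\qquad u'_t=\sum_a\chi\big(q-j(k,a)\big)\,\frac{c_{t,a}}{A^4_{\tau t}} .
$$
Outside the blocks the stored coefficients vanish, so $u'_t=0$ there.
3. The third MLP computes $u_tu'_t$.
4. The fourth attention sublayer computes $z_t=\sum_{j\le t}A^4_{tj}u_ju'_j$, and the MLP computes $r_t=f_tz_t-\frac12$. The logits are as in Appendix A.

Every position from $m+1$ to $\tau-1$ predicts $0$. If $q=j(k,a)$, then (D.1) gives

$$
z_\tau=\sum_{t\in J_k}c_{t,a}\,y_{t,a}=x_q,
$$

so position $\tau$ predicts $x_q$. All margins are at least $1/2$.

The network uses five vectors of length $\kappa$ and twelve scalars, so at least one coordinate is unused. The systems (D.1), and the reciprocals viewed as $1\times1$ systems, are of kind 1 in Lemma A.1 and have $O(m^2)$ columns in total. Take $\eta$ to be a small constant multiple of $m^{-3}$, and bound the Gaussians as in Appendix A. With probability at least $1-1/m$, all parameters and row norms are then $m^{O(1)}$. Lemma A.2 gives the required MixiT, which takes $R^2+2=O(m^2/n^2)$ steps. ∎

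*Proof of (b).* For a budget of $T$ steps we have $\gamma=O(n\log m)$ and $B=O(n(T+m)\log m)$. With $\delta=2^{-m}$, this gives $C=O(n\sqrt{T+m}\,\log m)$. By Corollary 4.3(i), accuracy $2/3$ requires $C\ge m/18$. Since $n\sqrt m\log m=o(m)$, this fails when $T$ is a sufficiently small constant multiple of $m^2/(n^2\log^2m)$. ∎
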